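\documentclass{amsart}

\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Load Balancing via One-Way Random Local Search on a Ring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study client migration among $m$ unit-rate servers arranged in a ring. Each server receives Poisson arrivals at rate $\lambda\in[1/2,1)$, and service requirements are exponential with unit mean. Under \emph{one-way Random Local Search}, each client tries the next server on the ring at a fixed rate and moves there unless her service rate would decrease. We prove that the mean sojourn time is at most $2/(m(1-\lambda))+O(\log^{3/2}(1/(1-\lambda)))$, uniformly in $m$. The first term is twice the sojourn time obtained by merging all the servers into one.

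We then show that load-oblivious migration cannot keep all the queues this short. If clients follow any irreducible nearest-neighbour random walk with bounded, possibly server-dependent rates, some server has mean load $\Omega((1-\lambda)^{-1/3})$. For rotation-invariant walks the same bound holds for the mean sojourn time. Ganesh, Lilienthal, Manjunath, Prouti\`ere and Simatos observed that comparing loads gains little when any server can be sampled. On a long ring, the gain at the most loaded server is exponential.
\end{abstract}

\maketitle

\section{Introduction}

When clients cannot see the load of a server before joining it, they can still balance a system by moving after they have arrived. Ganesh, Lilienthal, Manjunath, Prouti\`ere and Simatos \cite{GLMPS} analyzed two ways of doing so. Under Random Local Search (RLS), a client occasionally samples another server and moves if she would be better served there. Under the Random Load-Oblivious (RLO) strategy, she follows a random walk and ignores the loads. They proved that RLS, and RLO with an arbitrary irreducible walk, are stable whenever the total demand is below the total capacity. For uniform sampling, their large-system estimates also indicate that the two strategies have similar sojourn times.

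We ask what happens to these conclusions about delay when the set of possible moves is made as small as it can be. A client who scans frequency bands in a fixed cyclic order, for instance, has only one server to try next. Existing results on rings are discouraging: local averaging and local two-choice allocation spread imbalances diffusively, and leave differences that are polynomial in the size of the ring \cite{ANS,Oke}. One might therefore expect both strategies to have delays polynomial in $1/(1-\lambda)$ on a long ring, where $\lambda$ is the load per server. We show that a version of RLS does far better.

We consider an open system of $m$ identical servers, with equal arrival rates $\lambda\in[1/2,1)$, exponential service requirements and a fixed resampling rate $\beta>0$. We prove two results.
\begin{itemize}
\item {\it Load-aware migration.} Suppose that a client at server $i$ only samples server $i+1$, and moves unless her service rate would decrease. Then for all $m\ge3$ the mean sojourn time is at most
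\[
\frac{2}{m(1-\lambda)}+C\log^{3/2}\frac1{1-\lambda},
\]
where $C$ depends only on $\beta$ (Theorem~\ref{th:rls}). This is within a factor $O(\log^{3/2}m)$ of what any strategy can achieve, even with central control and unrestricted migration. The rule has no memory and uses neither $m$ nor $\lambda$.
\item {\it Load-oblivious migration.} For every irreducible nearest-neighbour walk with rates at most $\beta$, some server has mean load $\Omega((1-\lambda)^{-1/3})$ (Theorem~\ref{th:rlo}). The rates may vary from server to server and may be tuned to $m$ and $\lambda$. If they are rotation-invariant, the bound also applies to the mean sojourn time.
\end{itemize}
At $\lambda=1-1/m$, for example, clients who always move to the next server have mean sojourn time $\Omega(m^{1/3})$. Clients who first compare the two loads have mean sojourn time $O(\log^{3/2}m)$.

Our rule accepts a move that leaves the service rate unchanged. This is the convention of \cite{BKLM}, whereas \cite{GLMPS} requires a strict improvement. With uniform sampling the two conventions give the same loads up to a relabelling of the servers. On a ring they differ, and our proof uses both the neutral moves and the one-way sampling.

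Section 2 defines the model. Sections 3 and 4 prove the two theorems. Section 5 discusses earlier work, and Section 6 lists some questions left open.

\section{Model description and notation}

There are $m\ge3$ Processor Sharing servers of unit capacity, indexed by $\Z/m\Z$. When convenient, we extend all quantities periodically to $\Z$. \emph{Link} $i$ joins servers $i$ and $i+1$. The load $N_i(t)$ is the number of clients at server $i$ at time $t$, and $\lVert N\rVert=\sum_iN_i$.

Clients arrive at server $i$ according to a Poisson process $A_i$ of rate $\lambda$, with independent exponential service requirements of mean one. We can therefore generate departures by Poisson processes $S_i$ of rate one: a point of $S_i$ removes a client from server $i$ if there is one. All these processes are independent. We assume $1/2\le\lambda<1$, and write
\[
\eps=1-\lambda,\qquad L=\log(1/\eps).
\]
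Fix $\beta>0$. We compare the following algorithms.
\begin{itemize}
\item {\it One-way RLS.} Each client has a Poisson clock of rate $\beta$. When it rings, a client at server $i$ moves to server $i+1$ if $N_{i+1}+1\le N_i$. Moves across link $i$ thus occur at rate $\beta N_i\ind{N_i>N_{i+1}}$.
\item {\it RLO on the ring.} Clients follow independent random walks with an irreducible generator $Q=(q_{ij})$. The only jumps are from $i$ to $i\pm1$, and $q_{i,i\pm1}\le\beta$. The walk is \emph{rotation-invariant} if $q_{i,i+1}$ and $q_{i,i-1}$ do not depend on $i$.
\end{itemize}
Both systems are stable, by \cite{GLMPS} for RLO and by Lemma~\ref{lem:basic} for one-way RLS. We write $N$, without a time argument, for the stationary state. By Little's law, the mean sojourn time is $W=\E\lVert N\rVert/(\lambda m)$.

Under any strategy, the population dominates that of an $M/M/1$ queue with arrival rate $\lambda m$ and service rate $m$. Also, no client is served at a rate above one. Hence
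\begin{equation}\label{eq:pooled}
\E\lVert N\rVert\ge\frac\lambda\eps,\qquad W\ge\max\Bigl\{1,\frac1{m\eps}\Bigr\}.
\end{equation}
The letters $C$ and $c$ denote positive constants that depend only on $\beta$ and may change from line to line.

\section{Load-aware migration}

\subsection{Sojourn time under one-way RLS}

\begin{theorem}\label{th:rls}
For every $\beta>0$ there is a constant $C$ such that, for all $m\ge3$ and $1/2\le\lambda<1$, one-way RLS satisfies
\[
W\le\frac{2}{m(1-\lambda)}+C\log^{3/2}\frac1{1-\lambda}.
\]
\end{theorem}

\noindent\emph{Remarks}
\begin{enumerate}
\item By symmetry, every server has mean load $\lambda W$.
\item Since $L^{3/2}\le C(\log^{3/2}m+1/(m\eps))$, the bound is within a factor $C\log^{3/2}m$ of \eqref{eq:pooled}. It is within a constant factor when $m\eps\le\log^{-3/2}m$.
\item The second term cannot be reduced below order $L/\log L$. We check this at the end of the section.
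\end{enumerate}

\subsection{Proofs}

We first describe the mechanism. In a region where all loads equal $k$ or $k+1$, the surplus clients move as a totally asymmetric exclusion process. If their density is $\theta$, they carry a flow of about $\beta k\theta(1-\theta)$. The flow is therefore large where the local average load is a half-integer, and zero where it is an integer. A stretch of underloaded servers is filled through its left end at a rate that does not decrease with its length.

To exploit this, we consider the largest deficit $D_k$ of an interval of servers with respect to level $k$. We show that, up to an error term and a time lag, $D_k\le D_{k+1}/2$. A logarithmic number of levels then takes us from polynomially large deficits to single servers. Arrivals and services perturb this argument at every scale. We control them with a planar matching theorem, which is the source of the exponent $3/2$.

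\subsubsection{Preliminary bounds}

\begin{lemma}\label{lem:basic}
One-way RLS is stable, $\P(N_1=0)=\eps$, and $\P(N_1\ge k)\le\lambda^k$ for all $k\ge0$. Two copies $N,N'$ of the process can be coupled so that $\sum_i(N_i(t)-N_i'(t))^+$ never increases.
\end{lemma}

\begin{proof}
A migration cannot increase $\sum_if(N_i)$ when $f$ is convex. For $f(n)=r^n$ with $1<r<1/\lambda$, the drift of this sum is therefore at most $m-(r-1)(1/r-\lambda)\sum_ir^{N_i}$. This gives positive recurrence and an exponential moment. Balancing arrivals and departures gives $\P(N_1=0)=\eps$. For $f(n)=(n-k)^+$, stationarity gives $\P(N_1\ge k+1)\le\lambda\P(N_1\ge k)$.

For the coupling, use the same $A_i$ and $S_i$ in both copies, and let moves across each link occur together at the smaller of the two rates. Common transitions do not increase the sum. The rate across link $i$ is nondecreasing in $N_i$ and nonincreasing in $N_{i+1}$. So if only $N$ makes a move, then $N_i>N_i'$ or $N_{i+1}<N'_{i+1}$. In the first case the $i$th term falls by one, and in the second the $(i+1)$st term stays zero. If only $N'$ makes a move, then $N_i<N_i'$ or $N_{i+1}>N_{i+1}'$, and the same reasoning applies.
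\end{proof}

The lemma gives $W\le1/\eps$, so it suffices to prove Theorem~\ref{th:rls} for small $\eps$. It also shows that the function $\psi(B)=\E(N_1-B)^+$ satisfies
\begin{equation}\label{eq:B0}
\psi(B_0)\le\eps^2,\qquad\text{where } B_0=\lceil 3L/\eps\rceil .
\end{equation}

\subsubsection{The free process}

We choose $\eta>0$ small in terms of $\beta$, then $K$ large in terms of $\eta$, and then take $\eps$ small. The constants $C,c$ never depend on $\eta$ or $K$. Set
\[
H=\lceil KL^{3/2}\rceil,\qquad v=\max\{\eps,L^{5/4}/m\}.
\]
Until the end of \S\ref{sec:halving}, we assume that
\begin{equation}\label{eq:range}
\eps^{-1/4}\le m\le\eps^{-9},\qquad H\le B\le\eps^{-9},
\end{equation}
where $B$ is a real parameter, and we consider times in $[0,\eps^{-9}]$. Note that $v\le1$, and that any term $CL^{5/4}$ is at most $\eta B$. \emph{With high probability} means with probability $1-O(\eps^{30})$, uniformly over \eqref{eq:range}.

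The \emph{free process} $n(t)\in\Z^m$ is defined as follows. The coordinate $n_i$ rises by one at each point of $A_i$ and falls by one at each point of $S_i$. Each link has an independent Poisson clock of rate $2\beta B$, whose ticks carry independent marks uniform on $[0,2B]$. At a tick of link $i$, one unit moves from $i$ to $i+1$ if $n_i>n_{i+1}$ and the mark is at most $\max\{n_i,B/2\}$. A tick with mark at most $B/2$ is called \emph{forced}. As long as all coordinates lie in $[B/2,2B]$, the free process is exactly one-way RLS.

\begin{proposition}\label{prop:free}
There is $\Theta\ge1$, depending only on $\beta$, such that for each initial state the following holds with high probability, for all $i$, all $t\le\eps^{-9}$ and all real $\kappa$.
\begin{enumerate}
\item[(a)] If $\sum_{j\in I}(\kappa-n_j(0))\le Bt/\Theta$ for every finite interval $I\subset\Z$, then
\[
n_i(t)\ge\kappa-Cvt-C\eta B.
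\]
\item[(b)] If $\sum_{j\in I}(n_j(0)-\kappa)\le Bt/\Theta$ for every finite interval $I\subset\Z$, then
\[
n_i(t)\le\kappa+Cvt+C\eta B.
\]
If moreover $v=\eps$, then $n_i(t)\le\kappa-\eps t/(2\Theta)+C\eta B$.
\end{enumerate}
\end{proposition}

The proof uses two probabilistic lemmas and a deterministic one.

\subsubsection{Counting ticks}

Consider either the family of all ticks or the family of forced ticks. A \emph{trace} of this family is a path on the links, read backwards in time over an interval $(s,t]$. Whenever a tick of the family occurs at its current link, the path \emph{meets} that tick and takes a step in $\{-1,0,1\}$. At other times it stays still. The steps may depend on the whole realization.

\begin{lemma}\label{lem:ticks}
With high probability, every trace of the forced ticks of duration $u$ meets at least $\beta Bu/12-CL$ ticks, and every trace of either family of duration $u$ meets at most $28\beta Bu+CL$ ticks.
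\end{lemma}

\begin{proof}
Let $\rho\in\{\beta B/2,2\beta B\}$ be the rate of the family, and extend the clocks to negative times. Take as starting points all ticks in $[0,\eps^{-9}]$, and all links at time $\eps^{-9}$. Their expected number is polynomial in $1/\eps$.

Fix a starting point and a sequence of $j$ steps. Take the first step at once, go back in time to the next tick at the current link, take the second step, and so on. The time $\Gamma_j$ needed to reach the $j$th tick is a sum of $j$ independent exponential variables of rate $\rho$. Hence
\[
\P(\rho\Gamma_j\ge x)\le2^je^{-x/2},\qquad \P(\rho\Gamma_j\le x)\le8^{-j}e^{7x}.
\]
There are $3^j$ sequences, and both $6e^{-3}$ and $3e^{1/2}/8$ are less than one. By a union bound, with high probability
\[
j/14-CL\le\rho\Gamma_j\le6j+CL
\]
for all starting points, all $j$ and all sequences.

Now let a trace over $(s,t]$ meet $j$ ticks, and put $u=t-s$. If $j\ge1$, starting from the first of them gives $\Gamma_{j-1}\le u$. Starting from the next starting point after $t$ on its initial link, with a zero step, gives $\Gamma_{j+1}\ge u$. Thus $\rho u/6-CL\le j\le14\rho u+CL$.
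\end{proof}

\subsubsection{Arrivals and services}

We use the theorem of Leighton and Shor \cite{LS}; see also \cite[Chapter 3]{Tal}. It is usually stated as a matching to evenly spread points. Replacing each of those points by its cell gives the following form.

\smallskip
\noindent(Leighton--Shor) {\it There is an absolute constant $C_0$ with the following property. Given $k\ge2$ independent uniform points in the unit square, with probability at least $1-C_0\exp(-(\log k)^{3/2}/C_0)$ the square can be partitioned into $k$ cells of equal area, one for each point, so that each cell lies within distance $C_0(\log k)^{3/4}/\sqrt k$ of its point.}
\smallskip

Given functions $F_i(t)$ indexed by the links, their \emph{variation along a trace} $a(\cdot)$ is $\sum_i\int\ind{a(t)=i}\,|dF_i(t)|$.

\begin{lemma}\label{lem:noise}
With high probability we can write
\[
A_i(t)-S_i(t)=z(t)+Y_i(t)+F_i(t)-F_{i-1}(t),
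\]
where $z,Y_i,F_i$ are right-continuous, vanish at time $0$, have no jump at a tick, and satisfy:
\begin{enumerate}
\item[(i)] $|Y_i(t)|\le C\eta$ for all $i,t$;
\item[(ii)] the variation of $F$ along any trace of duration $u$ is at most $C\eta B(u+1)$;
\item[(iii)] $|z(t)-z(s)+\eps(t-s)|\le v(t-s)/2+\eta$ for all $s\le t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Represent a point of $A_i$ or $S_i$ at time $s$ by a uniform point of $[i-1,i)\times\{s\}$. This gives two homogeneous Poisson processes on $[0,m)\times[0,\infty)$. Cover the time horizon by slabs of duration $\tau=m/H$. Since $m\tau\ge\eps^{-1/3}$, with high probability each process has between $m\tau/4$ and $2m\tau$ points in each slab.

Rescale each slab to the unit square, and apply the matching theorem to the two processes separately. The failure probability is at most $C\exp(-cL^{3/2})$ per slab. So with high probability every point $p$ receives a cell $U_p$, at spatial distance at most $CL^{3/4}\sqrt H$ and time distance at most $CL^{3/4}/\sqrt H$ from $p$. For $K$ large, these distances are at most $w=\lceil\eta H\rceil$ and $\eta$ respectively.

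We also have $w\eta\ge L^{3/2}$. By the Poisson tail bound on a grid of boxes, with high probability
\begin{equation}\label{eq:box}
\text{every box of width $w$ and duration $\eta$ contains at most $Cw\eta$ points.}
\end{equation}

Extend the points and cells periodically in space. For a point $p$ at server $i$ and time $s$, let $u_j^p(t)$ be the fraction of the area of $U_p$ that lies in $[j-1,j)\times[0,t]$. Define
\begin{align*}
Y_j^p(t)&=\frac{\ind{|j-i|\le w}}{2w+1}\Bigl(\ind{t\ge s}-\sum_lu_l^p(t)\Bigr),\\
F_j^p(t)&=\sum_{l\le j}\bigl(\ind{l=i,\ t\ge s}-u_l^p(t)-Y_l^p(t)\bigr).
\end{align*}
The summands in the second line add up to zero over $l\in\Z$, so $F_j^p=0$ when $|j-i|>w$. All the measures $|dF_j^p|$ are dominated by a single measure of mass at most $4$ on $[s-\eta,s+\eta]$. Also, $Y^p_j(t)=0$ when $|t-s|>\eta$.

Sum $u^p_j$, $Y^p_j$ and $F^p_j$ over $p$, with a plus sign for arrivals and a minus sign for services. The cells of each process partition each slab into equal areas, so the first sum does not depend on $j$. Call the three sums $z$, $Y_j$ and $F_j$. They give the required identity, and they jump only at points of the $A_i$ and $S_i$.

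Property (i) follows from \eqref{eq:box}. For (ii), Lemma~\ref{lem:ticks} shows that a trace visits at most $C\eta B$ links in a time interval of length $\eta$. The points that contribute to its variation during this interval lie in a box of width $C\eta B$ and duration $3\eta$. By \eqref{eq:box} there are at most $C\eta^2B$ of them. Summing over at most $u/\eta+1$ intervals gives (ii).

Finally, $z$ is the linear interpolation of $m^{-1}\sum_i(A_i-S_i)$ between multiples of $\tau$. By convexity it suffices to check (iii) when $s$ and $t$ are such multiples. Put $x=m(v(t-s)/2+\eta)$. The variable $m(z(t)-z(s))$ is a difference of independent Poisson variables, with variance at most $4x/v$. By Bernstein's inequality, it deviates from its mean by more than $x$ with probability at most $2e^{-vx/9}\le2\exp(-\eta L^{5/4}/9)$. A union bound completes the proof.
\end{proof}

\subsubsection{Halving the deficit}\label{sec:halving}

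Put $\eta_0=1/2000$, and fix clocks that satisfy the conclusion of Lemma~\ref{lem:ticks}. Consider a periodic integer-valued process of the form
\begin{equation}\label{eq:x}
x_i(t)=x_i(0)+\zeta(t)+Y_i(t)+(F_i-J_i)(t)-(F_{i-1}-J_{i-1})(t).
\end{equation}
We assume that $\zeta,Y_i,F_i$ are right-continuous, vanish at $0$ and have no jump at a tick. We further assume that $\zeta$ is nondecreasing, that $|Y_i|\le\eta_0$, and that $F$ satisfies Lemma~\ref{lem:noise}(ii). The process $J_i$ counts moves across link $i$. A move can occur only at a tick of link $i$ just before which $x_i>x_{i+1}$, and it does occur if that tick is forced.

\begin{lemma}\label{lem:halving}
There is $\Theta\ge1$, depending only on $\beta$, with the following property. If $\sum_{j\in I}(\kappa-x_j(0))\le Bt/\Theta$ for every finite interval $I$, then
\[
\min_ix_i(t)\ge\kappa+\zeta(t/\Theta)-C\eta B.
\]
\end{lemma}

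\begin{proof}
Choose numbers $\Phi_i(0)$, $i\in\Z$, with $\Phi_i(0)-\Phi_{i-1}(0)=x_i(0)$, and set
\[
\Phi_i(s)=\Phi_i(0)+i\zeta(s)+F_i(s)-J_i(s).
\]
Then $\Phi_i-\Phi_{i-1}=x_i-Y_i$, and a move across link $i$ lowers $\Phi_i$ by one. For an integer $k$, define the deficit
\[
D_k(s)=\sup_{a\le b}\sum_{a<i\le b}(k-x_i(s)+Y_i(s))=\sup_{a\le b}\bigl(\Phi_a(s)-\Phi_b(s)+k(b-a)\bigr).
\]
It is nonnegative and nondecreasing in $k$.

\smallskip
\noindent\emph{Step 1: one level.} We show that there is $E=C\eta B$ such that, for $r\le s$,
\begin{equation}\label{eq:halving}
2D_k(s)\le E+\max\Bigl\{\sup_{[r,s]}D_{k+1},\ 2D_{k+1}(r)-\frac{\beta B}{20}(s-r)\Bigr\}.
\end{equation}
For links $a\le\min\{b,b'\}$, consider
\[
V=\bigl(2\Phi_a-(2k+1)a\bigr)-\bigl(\Phi_b-kb\bigr)-\bigl(\Phi_{b'}-(k+1)b'\bigr).
\]
This is the deficit of $(a,b]$ at level $k$ plus the deficit of $(a,b']$ at level $k+1$. Start at time $s$ from any $a<b=b'$. We move the three links backwards in time so as to increase $V$.

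The link $a$ follows a trace of the forced ticks. Consider a forced tick at $a$. If it produced a move, stay at $a$. Undoing the move increases the first bracket by $2$. If it produced no move, then $x_a\le x_{a+1}$, so $x_a\le k$ or $x_{a+1}\ge k+1$. Step to $a-1$ in the first case and to $a+1$ otherwise. The first bracket increases by at least $1-2\eta_0$. Undoing a move at an unforced tick only increases this bracket.

The link $b$ follows a trace of all ticks, and stays still unless the tick produced a move. Undoing a move increases $\Phi_b-kb$ by one. In the state before the move we had $x_b>x_{b+1}$, so $x_b\ge k+1$ or $x_{b+1}\le k-1$. Step to $b-1$ in the first case and to $b+1$ otherwise. This lowers the second bracket by at least $1-\eta_0$, so its net increase is at most $\eta_0$. The link $b'$ follows the same rule with $k+1$ in place of $k$.

Stop at time $r$, or as soon as $a$ equals $b$ or $b'$. The links cannot cross without meeting, since two of them step together only if they are congruent modulo $m\ge3$. The coefficient of $\zeta$ in $V$ is $2a-b-b'\le0$, so changes in $\zeta$ can only increase $V$ as time goes back. If we stop after a duration $u$, then $V$ has increased by at least
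\begin{multline*}
(1-2\eta_0)\Bigl(\frac{\beta Bu}{12}-CL\Bigr)-2\eta_0(28\beta Bu+CL)-C\eta B(u+1)\\
\ge\frac{\beta Bu}{20}-E,
\end{multline*}
provided $\eta$ is small. If the links have met, one of the two intervals is empty, so $V\le\sup_{[r,s]}D_{k+1}$. Otherwise $u=s-r$ and $V\le2D_{k+1}(r)$. The initial value of $V$ is at least twice the deficit of $(a,b]$ at level $k$. This proves \eqref{eq:halving}.

\smallskip
\noindent\emph{Step 2: iteration.} Set
\[
C_1=2+56\beta,\qquad C_2=60C_1/\beta,\qquad \Theta=\prod_{j\ge0}(1+C_22^{-j}).
\]
Let $t_0=t/\Theta$, $t_{j+1}=(1+C_22^{-j})t_j$ and $k_0=\lfloor\kappa+\zeta(t_0)\rfloor$. A constant path is a trace, so
\[
J_i(s)+|F_i(s)|\le28\beta Bs+C\eta B(s+1).
\]
For $s\ge t_0$ we have $k_0\le\kappa+\zeta(s)$. The hypothesis and \eqref{eq:x} therefore give
\[
D_{k_0}(s)\le Bt_0+2\max_i\bigl(J_i(s)+|F_i(s)|\bigr)\le C_1Bs+E,
\]
after enlarging the constant in $E$.

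Let $j^*$ be the least $j\ge0$ with $2^{-j}C_1Bt_0\le E$, so that $j^*\le CL$. We claim that for $j\le j^*$,
\begin{equation}\label{eq:induction}
D_{k_0-j}(s)\le2^{-j}C_1Bs+E\qquad(t_j\le s\le t).
\end{equation}
We have just proved this for $j=0$. Suppose it holds for some $j<j^*$, and put $d=2^{-j}C_1Bt_j>E$. For $s\ge t_{j+1}$,
\[
2D_{k_0-j}(t_j)-\frac{\beta B}{20}(s-t_j)\le2d+2E-3d\le E.
\]
Applying \eqref{eq:halving} with $r=t_j$ gives \eqref{eq:induction} for $j+1$.

In particular, $D_{k_0-j^*}(t)\le(\Theta+1)E$. Taking an interval with a single server, we obtain $x_i(t)\ge k_0-j^*-\eta_0-(\Theta+1)E$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Assume the conclusions of Lemmas~\ref{lem:ticks} and~\ref{lem:noise}.

For (a), put $x_i(t)=n_i(t)+\lfloor4vt/\eta_0\rfloor$. This common shift does not affect comparisons between neighbours. By Lemma~\ref{lem:noise}(iii), $z$ falls by at most $3vu/2+\eta$ in time $u$. Hence $\tilde z(t)=z(t)+\lfloor4vt/\eta_0\rfloor$ falls by at most $3\eta_0/8+\eta$ over any interval. Let $\zeta$ be the running maximum of $\tilde z$, and add $\tilde z-\zeta$ to each $Y_i$. For small $\eta$ the new functions $Y_i$ are bounded by $\eta_0$, and \eqref{eq:x} holds. Since $\zeta\ge0$, Lemma~\ref{lem:halving} gives (a).

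For (b), consider the process $(-n_{-i}(t))_i$. A move of $n$ across link $i$ becomes a move across link $-i-1$, again from left to right and from a larger to a smaller value. The bounds on traces are unchanged by this reflection, and $z$ is replaced by $-z$. The argument for (a) now gives the first bound.

If $v=\eps$, no shift is needed. By (iii), $-z$ stays within $\eta$ of its running maximum $\zeta$, and $\zeta(s)\ge\eps s/2-\eta$. Lemma~\ref{lem:halving} gives the second bound.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:rls}}

We must show that $\E N_1\le2\lambda/(m\eps)+O(H)$. We distinguish three ranges of $m$.

\medskip
\noindent{\bf Long rings: $m\ge L^{5/4}/\eps$.} Here $v=\eps$. Let $B\in[H,B_0]$ be an integer, and suppose first that $m\le\eps^{-9}$. Start the free process with all coordinates equal to $B$, and apply Proposition~\ref{prop:free} with $\kappa=B$ up to time $T=c_0B/\eps$. Choose $c_0$ small in terms of $\beta$, and $\eta$ small in terms of $c_0$. With high probability all coordinates stay in $[B/2,2B]$, so that the process is one-way RLS, and at time $T$ they are all at most
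\[
B'=\bigl\lfloor\bigl(1-c_0/(4\Theta)\bigr)B\bigr\rfloor .
\]
Let $N'$ be one-way RLS started from this state. Its average load is at most $B$ plus the average number of arrivals, which has $L^2$ norm at most $C\eps^{-3}$ at time $T$. By the Cauchy--Schwarz inequality, $\E(N_1'(T)-B')^+\le\eps^2$. Coupling $N'$ with a stationary copy as in Lemma~\ref{lem:basic}, we obtain
\begin{equation}\label{eq:descent}
\psi(B')\le\psi(B)+C\eps^2.
\end{equation}

If $m>\eps^{-9}$, cut the ring into arcs with lengths between $m_0=\lceil\eps^{-8}\rceil$ and $2m_0$, and close each arc into a ring. Run $N'$ on these smaller rings. Couple it with the stationary process on the original ring, using the coupling of Lemma~\ref{lem:basic} on the links they share. A move across any other link increases $\sum_i(N_i-N_i')^+$ by at most one. The expected number of such moves up to time $T$, divided by $m$, is at most $\beta T(1/\eps+B+T)/m_0\le C\eps^2$. So \eqref{eq:descent} holds in this case too.

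Starting from \eqref{eq:B0} and applying \eqref{eq:descent} at most $CL$ times gives
\begin{equation}\label{eq:tail}
\psi(H)\le CL\eps^2\le\eps.
\end{equation}
Hence $\E N_1\le H+\eps$.

\medskip
\noindent{\bf Intermediate rings: $\eps^{-1/4}\le m<L^{5/4}/\eps$.} Here $vm=L^{5/4}$. Call a state with average load $B$ \emph{even} if all its loads lie in $[3B/4,5B/4]$. Start from an even state with $H\le B\le\eps^{-9}$, and run the process for a \emph{round} of duration $\Theta m$.

Proposition~\ref{prop:free}, with $\kappa=3B/4$ and $\kappa=5B/4$, shows that with high probability all loads stay in $[B/2,2B]$ during the round. At its end we may also take $\kappa=B$, since $|\sum_{j\in I}(n_j(0)-B)|\le Bm$ for every interval $I$. All loads are then within $C\eta B\le B/10$ of $B$. Thus, with high probability, no server empties during the round and the final state is even.

Define a process $N'$ that starts with all loads equal to $B_0$ and follows one-way RLS, with one change. Whenever a round ends with average load below $H$, every load below $2H$ is raised to $2H$. Run it for a whole number of rounds, up to a time $T\in[\eps^{-4},2\eps^{-4}]$.

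With probability $1-O(\eps^{26})$, the average load never exceeds $\eps^{-9}$ and every round behaves as above. On this event no point of any $S_i$ finds an empty server, and each raise sets all loads to exactly $2H$. Writing $\xi=\sum_i(A_i-S_i)$, we then have
\[
\lVert N'(T)\rVert\le\max\Bigl\{mB_0+\xi(T),\ 2Hm+\sup_{s\le T}\bigl(\xi(T)-\xi(s)\bigr)\Bigr\}.
\]
The first term is negative with high probability, by Bernstein's inequality. The supremum is the length of an $M/M/1$ queue started empty, so its mean is at most $\lambda/\eps$. Counting all arrivals and raises shows that $\lVert N'(T)\rVert/m$ has $L^2$ norm at most $\eps^{-5}$. The exceptional events therefore contribute $O(\eps^8)$ to its mean.

Raising $N'$ cannot increase $\sum_i(N_i-N'_i)^+$. Coupling with a stationary copy and using \eqref{eq:B0}, we get
\[
\E N_1\le\frac{\lambda}{m\eps}+2H+1.
\]

\medskip
\noindent{\bf Short rings: $m<\eps^{-1/4}$.} The functions $\lVert N\rVert^2$ and $\sum_iN_i^2$ have zero mean drift in stationarity. This gives
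\begin{gather*}
\E\lVert N\rVert=\lambda/\eps+\E\bigl[\lVert N\rVert\bigm|N_1=0\bigr],\\
\beta\,\E\bigl[N_1(N_1-N_2-1)^+\bigr]=\lambda-\eps\E N_1\le1.
\end{gather*}
Let $N^*=\max_iN_i$, and suppose that $N_1=0$ and $N^*\ge4m$. Follow the ring from a fullest server to the first server with load at most $N^*/2$. The load falls by at least $N^*/2$ in at most $m$ steps, so
\[
\sum_iN_i(N_i-N_{i+1}-1)^+\ge\frac{N^*}2\Bigl(\frac{N^*}2-m\Bigr)\ge\frac{(N^*)^2}8 .
\]
Since $\P(N_1=0)=\eps$, the Cauchy--Schwarz inequality yields
\[
\E N_1\le\frac\lambda{m\eps}+\E[N^*\mid N_1=0]\le\frac\lambda{m\eps}+4m+\sqrt{\frac{8m}{\beta\eps}}\le\frac{2\lambda}{m\eps}
\]
for small $\eps$. This proves the theorem. \qed

\medskip
It remains to justify Remark (3). Consider a long ring, and put $p_k=\P(N_1=k)$. By \eqref{eq:tail}, $\E[N_0\ind{N_0>2H}]\le2\eps$. Balancing the transitions of $N_1$ between $k$ and $k+1$ gives
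\[
p_{k+1}\le\lambda p_k+\beta\E[N_0\ind{N_1=k}]\le(1+2\beta H)p_k+2\beta\eps.
\]
As $p_0=\eps$, we get $\P(N_1\le k)\le(CH)^k\eps$. Hence $W\ge cL/\log L$ for small $\eps$.

\section{Load-oblivious migration}

\subsection{A lower bound for every walk}

One might suspect that Theorem~\ref{th:rls} comes from the circulation of clients around the ring and has little to do with comparing loads. The next theorem rules this out.

\begin{theorem}\label{th:rlo}
There is an absolute constant $c>0$ such that, for all $m\ge3$, all $1/2\le\lambda<1$ and every irreducible nearest-neighbour generator $Q$ with $q_{i,i\pm1}\le\beta$, the RLO algorithm satisfies
\[
\max_i\E N_i\ge c\,\bigl((1+\beta)(1-\lambda)\bigr)^{-1/3}.
\]
If $Q$ is rotation-invariant, the same lower bound holds for $W$.
\end{theorem}

\noindent\emph{Remarks}
\begin{enumerate}
\item When $m\ge1/\eps$, the largest mean load is $O(L^{3/2})$ under one-way RLS and $\Omega(e^{L/3})$ under every such walk.
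\item For a rotation-invariant walk, $W$ can be within a constant factor of the pooled value $1/(m\eps)$ only if $\eps=O(m^{-3/2})$. For one-way RLS, $\eps\le1/(m\log^{3/2}m)$ suffices.
\end{enumerate}

\subsection{Proof}

The idea is to follow a group of about $M$ clients, where $M$ is a small multiple of $1/\eps$. If all mean loads are small, the group stays together while it sweeps a space-time region of area much larger than $M^2$. The arrivals and services in this region then fluctuate by much more than $M$. This is incompatible with the size of the group being nonnegative with mean $O(M)$.

Write $h_i=\E N_i>0$ and $h=\max_ih_i$. We may assume $h<\infty$. Since on average a fraction $\lambda$ of the servers are busy, $h\ge1/2$. Put
\[
\Lambda=48^2,\qquad M=\frac1{384\Lambda\eps},
\]
and suppose for a contradiction that
\begin{equation}\label{eq:contra}
(1+\beta)h^3\le\frac{M}{2^{13}\Lambda}.
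\end{equation}
In particular $1\le2h\le M$.

The mean flow across link $i$ is $\gamma_i=h_iq_{i,i+1}-h_{i+1}q_{i+1,i}$. Balance at server $i$ gives
\begin{equation}\label{eq:flow}
\gamma_i-\gamma_{i-1}=\P(N_i=0)-\eps\ge-\eps.
\end{equation}
After rotating and possibly reflecting the ring, we may assume that $\gamma_0=\gamma:=\max_i|\gamma_i|$.

\subsubsection{Fluctuations of a group of clients}

Let $X$ be the walk on $\Z$ with the periodically extended rates, whose generator we still call $Q$. For a finite interval $I$ and a time $T$, set $f(t,i)=\P_i(X_t\in I)$ and
\[
\mathcal A_-=\int_0^T\#\{i:f(t,i)\ge\tfrac34\}\,dt,\qquad
\mathcal A_+=\int_0^T\#\{i:f(t,i)>\tfrac12\}\,dt.
\]

\begin{lemma}\label{lem:group}
If $|I|\le m$ and $\mathcal A_-\ge4$, then $\sum_{i\in I}h_i\ge\frac18\sqrt{\mathcal A_-}-\eps\mathcal A_+$.
\end{lemma}

\begin{proof}
Define a function on the ring by $g(t,i)=\sum_{k\in\Z}(2f(t,i+km)-1)^+$. Since $|I|\le m$, we have $0\le g\le1$. Since $\partial_tf=Qf$, convexity gives $\partial_tg\le Qg$ almost everywhere.

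Run the system in stationarity, and consider $\sum_ig(T-s,i)N_i(s)$ for $0\le s\le T$. Its initial value is nonnegative. The drift due to migrations and to the time dependence of $g$ is nonnegative, and a service that finds an empty server removes nothing. Therefore
\[
\sum_{i\in I}N_i(T)\ge Z+\mathcal M,\qquad Z=\sum_i\int_0^Tg(T-s,i)\,d(A_i-S_i)(s),
\]
where $\mathcal M$ is the compensated sum of the migration jumps. The migration clocks are independent of $(A,S)$, so $\E[\mathcal M\mid A,S]=0$. The conditional mean of the left side is thus at least $Z$, and it is also nonnegative. It follows that $\sum_{i\in I}h_i\ge\E Z^+$.

We have $\E Z\ge-\eps\mathcal A_+$, and $Z_0=Z-\E Z$ has variance $\sigma^2\ge\mathcal A_-/4\ge1$. As $g\le1$, its fourth moment is at most $3\sigma^4+\sigma^2\le4\sigma^4$. H\"older's inequality gives $\E|Z_0|\ge\sigma/2$, so $\E Z^+\ge\sigma/4-\eps\mathcal A_+$.
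\end{proof}

We will find $I$ and $T$ such that
\begin{equation}\label{eq:goal}
\sum_{i\in I}h_i\le4M,\qquad \mathcal A_-\ge\Lambda M^2,\qquad\mathcal A_+\le384\Lambda M^2.
\end{equation}
The first inequality forces $|I|<m$, by \eqref{eq:pooled}. Lemma~\ref{lem:group} then gives $4M\ge6M-M$, which is the required contradiction.

\subsubsection{Locating the group}

Let $R$ be the walk on the links that jumps from $j$ to $j-1$ at rate $q_{j,j+1}$, and from $j$ to $j+1$ at rate $q_{j+1,j}$. The generator of $X$ acting on $i$ and that of $R$ acting on $j$ agree on the function $\ind{i\le j}$. This is Siegmund's duality \cite{Sie}, and it gives $\P_i(X_t\le j)=\P_j(R_t\ge i)$. For $I=(l,r]$ we obtain
\begin{equation}\label{eq:dual}
f(t,i)=\P_r(R_t\ge i)-\P_l(R_t\ge i).
\end{equation}

We will choose weights $a_i\in[h_i,2h_i]$, $i\in\Z$, and coordinates $y_i$ with $y_i-y_{i-1}=a_i$. When $R$ is at $j$, the process $y_R$ has drift
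\[
-(a_jq_{j,j+1}-a_{j+1}q_{j+1,j}),
\]
and its martingale part has variance rate at most $2\beta\max_ia_i^2$. Suppose that for some speed $\theta\ge0$,
\begin{equation}\label{eq:tube}
\P_j\Bigl(\sup_{t\le T}|y_{R_t}-y_j+\theta t|\ge M\Bigr)\le\frac18\qquad\text{for }j\in\{l,r\}.
\end{equation}
Then \eqref{eq:dual} shows that, for $t\le T$,
\begin{equation}\label{eq:inout}
\begin{aligned}
f(t,i)&\ge3/4&&\text{if }y_i+\theta t\in[y_l+M,y_r-M],\\
f(t,i)&\le1/8&&\text{if }y_i+\theta t\notin(y_l-M,y_r+M).
\end{aligned}
\end{equation}
We will always have $3M\le y_r-y_l\le4M$, which gives the first inequality in \eqref{eq:goal}.

Let $\nu$ be the largest number of points $y_i$ in a closed interval of length $M$ when $a_i=h_i$ for all $i$. Then $\nu\ge M/h$. For any larger weights, $\nu$ is still an upper bound on this number.

\medskip
\noindent{\bf Weak circulation: $\gamma\le\nu/(2\Lambda M)$.} Take $a_i=h_i$, $\theta=0$ and $T=\Lambda M^2/\nu\le\Lambda Mh$. Choose $l$ and $r$ so that $y_r-y_l\le4M$ and $[y_l+M,y_r-M]$ contains an interval of length $M$ with $\nu$ points. This is possible because $2h\le M$.

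The drift of $y_R$ moves it by at most $\gamma T\le M/2$. By Doob's inequality and \eqref{eq:contra}, the martingale part reaches $M/2$ in absolute value with probability at most $8\beta h^2T/M^2\le1/8$. Thus \eqref{eq:tube} holds. By \eqref{eq:inout}, $\mathcal A_-\ge\nu T$ and $\mathcal A_+\le6\nu T$, which proves \eqref{eq:goal}.

\medskip
\noindent{\bf Strong circulation: $\gamma>\nu/(2\Lambda M)$.} Put $n=\lceil32\Lambda\gamma M\rceil$, so that
\[
16\nu\le n\le64\Lambda\gamma M,\qquad \eps n\le\gamma/6.
\]
By \eqref{eq:flow}, $\gamma_i\in[\gamma/2,\gamma]$ for $0\le i\le n$. We adjust the weights to make the drift constant on these links. Take $a_i=h_i$ outside $[0,n]$, and define $a_n,\dots,a_0$ in turn by
\[
a_iq_{i,i+1}-a_{i+1}q_{i+1,i}=\gamma.
\]
With $b_i=h_{i+1}q_{i+1,i}$, this reads
\[
\frac{a_i}{h_i}=\frac{\gamma+b_i\,a_{i+1}/h_{i+1}}{\gamma_i+b_i},
\]
so $a_i\in[h_i,2h_i]$ by induction. In particular $a_i\le M$. Since $n\ge16\nu$, we also have $y_n-y_0>16M$.

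Let $r$ be the largest index with $y_r\le y_n-M$, and $l$ the largest with $y_l\le y_r-3M$. Take $\theta=\gamma$ and
\[
T=\frac{y_l-y_0-M}{\gamma}\le\frac{2hn}{\gamma}\le128\Lambda hM.
\]
Start $R$ from $j\in\{l,r\}$, and stop it at time $T$ or when $|y_{R_t}-y_j+\gamma t|$ first reaches $M$. Before then $R$ stays in $[0,n]$, so the stopped process $y_{R_t}+\gamma t$ is a martingale. Doob's inequality and \eqref{eq:contra} bound the probability in \eqref{eq:tube} by $8\beta h^2T/M^2\le1/8$.

Now apply \eqref{eq:inout}. Each $i$ with $y_0+3M\le y_i\le y_n-5M$ satisfies $f(t,i)\ge3/4$ for a duration of at least $M/\gamma$. There are at least $n-8\nu\ge n/2$ such indices, so
\[
\mathcal A_-\ge\frac{nM}{2\gamma}\ge16\Lambda M^2.
\]
On the other hand, $f(t,i)>1/2$ is possible only for $0<i<n$, and for each such $i$ only for a duration of at most $6M/\gamma$. Hence $\mathcal A_+\le6nM/\gamma\le384\Lambda M^2$. This proves \eqref{eq:goal} in the second case.

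So \eqref{eq:contra} is false, which is the first assertion of Theorem~\ref{th:rlo}. For a rotation-invariant walk all the $h_i$ are equal, and $W=h/\lambda$. \qed

\section{Related work}

The open model is that of Ganesh et al.\ \cite{GLMPS}. In the context of closed systems, they also suggested restricting migrations to a graph. For closed systems with uniform sampling, Berenbrink, Kling, Liaw and Mehrabian \cite{BKLM} found the exact order of the balancing time of RLS.

For load-oblivious migration, Borst and Simatos \cite{BS} proved that a fixed network behaves in heavy traffic like a single pooled queue. Theorem~\ref{th:rlo} limits how early this regime can begin on a large ring. Simatos and Simonian \cite{SS} obtained a logarithmic heavy-traffic bound for one representative cell, coupled to the rest of the network through a fixed-point equation. That model has no spatial structure. We know of no earlier polylogarithmic delay bound for RLS on rings.

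The closest results on cycles concern balls and bins without departures. For local averaging on a cycle of length $m$, Alistarh, Nadiradze and Sabour \cite{ANS} showed that the gap between the largest and smallest loads has mean $O(\sqrt m\log m)$ and, in the long run, second moment $\Omega(m)$. Okechukwu \cite{Oke} proved an $\Omega(\sqrt m)$ gap for every rule that allocates each ball to an endpoint of a random edge, monotonically in the difference of the two loads. Bansal and Feldheim \cite{BF} achieve a polylogarithmic gap by using the loads of distant bins. One-way RLS is also monotone and reads only two adjacent loads, but it lies outside the class of \cite{Oke}. There, each ball is the subject of one decision. Here a client keeps sampling throughout her stay, so migration speeds up as the queues grow.

Several ideas in our proofs come from elsewhere. The coupling in Lemma~\ref{lem:basic} is the standard one for misanthrope processes \cite{CT}. The traces in Lemma~\ref{lem:halving} are modelled on backward characteristics for scalar conservation laws, where a nonlinear flux is well known to have a smoothing effect \cite{Daf}. The exponent in Theorem~\ref{th:rlo} is the one suggested by balancing Edwards--Wilkinson fluctuations $t^{1/4}$ \cite{EW} against the drift $\eps t$. Deriving fluctuations from the slow spread of perturbations is also the principle behind \cite{Oke}. The additional difficulty in Section 4 is that the walk may have arbitrary inhomogeneous rates and a large drift.

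\section{Conclusion}

For identical servers with equal arrival rates, RLS needs very little freedom of movement. If neutral moves are accepted, one candidate server per client gives a sojourn time within a polylogarithmic factor of the optimum at every load $\lambda\ge1/2$. Load-oblivious walks on the ring have the same stability region, but leave a polynomially long queue at some server. The similarity between RLS and RLO reported in \cite{GLMPS} for uniform sampling therefore does not extend to all migration graphs.

Several questions remain. On long rings, our bounds for one-way RLS are $L/\log L$ and $L^{3/2}$, and we do not know the exact order. We have proved nothing about RLS with strict improvements, or with sampling of both neighbours. In both cases the argument for the link $a$ in Lemma~\ref{lem:halving} fails. Finally, for walks that are not rotation-invariant, Theorem~\ref{th:rlo} concerns only the most loaded server. It leaves open the possibility of a small average delay obtained by using a few servers as very large buffers.

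\end{document}
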